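# The limits of eigenvalue averaging for cross product–free matrix pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zwaan's cross product–free pencil has four eigenvalues for each quotient singular value of a pair $(A,C)$, and he proposed, on anecdotal evidence, to combine them by a geometric mean. This article determines how much any such combination can gain. Suppose that $[A;C]$ has norm one and condition number $\kappa$, that the singular values lie in $[1/2,2]$ and are at least $g$ apart, and that the pencil is perturbed by at most $\epsilon$, where $\epsilon\kappa^2/g$ is small. For every $k\ge3$ we give a Hermitian cross product–free pencil with $k$ eigenvalues per singular value whose geometric means have error
$$O\big(\epsilon\kappa+g\,(\epsilon\kappa^2/g)^{\lceil k/2\rceil}\big).$$
Zwaan's pencil obeys this bound with $k=4$. We prove a matching worst-case lower bound for large enough order and $\kappa$ and small enough $g$. It holds for every function of the computed spectrum, and for every fixed block pencil whose determinant is a data-independent multiple of $\det(a(\lambda)A^*A-b(\lambda)C^*C)$ with $b/a$ of degree $k$. In this setting the geometric mean is optimal for Zwaan's pencil, a smaller pencil does equally well, and no pencil avoids squaring the condition number when singular values cluster.

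**Key words.** generalized eigenvalue problem, augmented matrix, quotient singular value decomposition, restricted singular value decomposition, geometric mean, lower bound.

**AMS subject classifications.** 65F15, 15A18, 15A22.

## 1. Introduction

Let $A\in\mathbb C^{p\times q}$ and $C\in\mathbb C^{n\times q}$ be such that $Z=[A;C]$ has full column rank. A finite nonzero quotient singular value $\sigma$ of $(A,C)$ appears as the eigenvalue $\sigma^2$ of
$$A^*A-\lambda C^*C,\tag{1.1}$$
as the two eigenvalues $\pm\sigma$ of
$$\begin{bmatrix}0&A\\A^*&0\end{bmatrix}-\lambda\begin{bmatrix}I&0\\0&C^*C\end{bmatrix},\tag{1.2}$$
and as the four roots of $\lambda^4=\sigma^2$ in the spectrum of
$$\begin{bmatrix}0&A&0&0\\A^*&0&0&0\\0&0&I&0\\0&0&0&I\end{bmatrix}-\lambda\begin{bmatrix}0&0&I&0\\0&0&0&C^*\\I&0&0&0\\0&C&0&0\end{bmatrix}.\tag{1.3}$$
Zwaan [12] introduced the last pencil to avoid cross products. Its four computed eigenvalues need not have equal moduli, and he combines them by the case $k=4$ of the geometric mean
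$$\tilde\sigma=|\tilde\lambda_1\tilde\lambda_2\cdots\tilde\lambda_k|^{1/2}.\tag{1.4}$$
(The exponent is misprinted as $-1/2$ in [12].) He finds (1.4) about as accurate as LAPACK in his experiments, and asks whether the structure of the spectrum can be used to improve the results.

The loss of accuracy with (1.2) was analyzed by Huang and Jia [5]. The pencil (1.3) encodes a formal matrix product. Such products are surveyed by Watkins [11], and their perturbation theory is developed by Benner, Mehrmann, and Xu [2]. Condition numbers under structured perturbations are studied by, for example, Karow, Kressner, and Tisseur [6]. It is also classical that the mean of a cluster of eigenvalues can be better conditioned than its members; see Kato [7] and Bai, Demmel, and McKenney [1]. The eigenvalues in (1.4), however, are far apart, and the perturbations have no structure. We are not aware of a published analysis of this mean.

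The aim of this article is to find the best accuracy that can be extracted from $k$ eigenvalues per singular value. Let $\|Z\|=1$, let $\kappa$ be the condition number of $Z$, and let the singular values lie in $[1/2,2]$ with gaps at least $g$. For perturbations of size $\epsilon\ll g/\kappa^2$, the answer is
$$\epsilon\kappa+g\left(\frac{\epsilon\kappa^2}{g}\right)^{\lceil k/2\rceil}\tag{1.5}$$
up to constant factors. The first term is the sensitivity of the problem itself, and the second is what remains of the squared condition number. The geometric mean attains (1.5) for Zwaan's pencil, and for an explicit pencil for each $k\ge3$. No function of the computed spectrum does better for any fixed pencil in the class of Definition 2.2, provided that the order and $\kappa$ are large and $g$ is small. That class contains (1.1)–(1.3).

Section 2 describes the pencils and their perturbations. Section 3 treats the simplest case, the first-order behavior of (1.4), and does so for the more general restricted singular values. We prove the upper bound in Section 4 and the lower bound in Section 5. The example in Section 6 shows that, with the scaling used in [12], the second term can take over just beyond the range of the experiments reported there. Section 7 discusses the limitations of the results.

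Throughout, $\|\cdot\|$ is the 2-norm, $e_j$ is the $j$th canonical basis vector, $\otimes$ is the Kronecker product, and $\ell=\lceil k/2\rceil$.

## 2. The pencils and their perturbations

We need only the following part of the quotient singular value decomposition.

**Theorem 2.1** (Paige and Saunders [8]). *If $Z$ has full column rank, then there is a nonsingular $Y=[y_1\ \cdots\ y_q]$ such that*
$$Y^*A^*AY=D_\alpha^2,\qquad Y^*C^*CY=D_\gamma^2,\qquad D_\alpha^2+D_\gamma^2=I,$$
*where $D_\alpha=\operatorname{diag}(\alpha_j)$ and $D_\gamma=\operatorname{diag}(\gamma_j)$ are nonnegative. The quotient singular values are $\sigma_j=\alpha_j/\gamma_j\in[0,\infty]$.*

The columns of $ZY$ are orthonormal, so $\|Y\|=\|Z^\dagger\|$. For a given pair we put
$$\kappa=\max\{1,\|Y\|\},\qquad \kappa_j=\max\{1,\|y_j\|\}.$$
If $\|Z\|=1$, then $\kappa$ is the condition number of $Z$.

An *$\epsilon$-perturbation* of $\mathcal A-\lambda\mathcal B$ is a pencil $(\mathcal A+\mathcal E)-\lambda(\mathcal B+\mathcal F)$ with $\|\mathcal E\|,\|\mathcal F\|\le\epsilon$. A backward stable eigensolver returns the spectrum of such a pencil.

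**Definition 2.2.** A *block pencil* $\mathcal L(\lambda)=\mathcal A-\lambda\mathcal B$ has block rows and columns of three types, with sizes $p$, $q$, and $n$, where the $i$th block row and column have the same type. Each block of $\mathcal A$ and $\mathcal B$ is a linear combination of products of $I,A,A^*,C,C^*$ that are defined and have the right shape for all $p,q,n$. The coefficients depend neither on the data nor on the dimensions.

The pencil has *degree* $k\ge1$ if there are coprime polynomials $a,b$ with $\max\{\deg a,\deg b\}=k$ such that, for all $p,q,n\ge1$,
$$\det\mathcal L(\lambda)=w(\lambda)\det\big(a(\lambda)A^*A-b(\lambda)C^*C\big).\tag{2.1}$$
Here $w$ is a nonzero rational function that may depend on $p,q,n$, but not on $A$ and $C$.

Thus the eigenvalues that belong to $\sigma$ are the $k$ solutions of $t(\lambda)=\sigma^2$, where $t=b/a$. Cross products are allowed, and no symmetry is assumed. The pencils (1.1), (1.2), and (1.3) have degrees 1, 2, and 4.

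## 3. The geometric mean to first order

For a third matrix $B\in\mathbb C^{p\times m}$, Zwaan's pencil for the triplet $(A,B,C)$ is
$$\mathcal A-\lambda\mathcal B=\begin{bmatrix}0&A&0&0\\A^*&0&0&0\\0&0&I&0\\0&0&0&I\end{bmatrix}-\lambda\begin{bmatrix}0&0&B&0\\0&0&0&C^*\\B^*&0&0&0\\0&C&0&0\end{bmatrix},\tag{3.1}$$
which is (1.3) when $B=I$. Suppose that (3.1) is regular and that $\sigma$ is a simple, finite, nonzero restricted singular value. By [12, Sec. 5], the four roots of $\lambda^4=\sigma^2$ are simple eigenvalues, and there are vectors $x,y$ and unit vectors $u,v$ with
$$Ay=\sigma Bu,\qquad A^*x=\sigma C^*v,\qquad B^*x=u,\qquad Cy=v.$$

**Theorem 3.1.** *Under these assumptions, partition an $\epsilon$-perturbation conformally with (3.1), and let*
$$\Delta A=\tfrac12(\mathcal E_{12}+\mathcal E_{21}^*),\quad \Delta B=\tfrac12(\mathcal F_{13}+\mathcal F_{31}^*-B\mathcal E_{33}),\quad \Delta C=\tfrac12(\mathcal F_{42}+\mathcal F_{24}^*-\mathcal E_{44}C).$$
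*For a fixed triplet and $\epsilon\to0$, the mean (1.4) of the four perturbed eigenvalues satisfies*
$$\tilde\sigma=\sigma+\operatorname{Re}\big(x^*\Delta A\,y-\sigma x^*\Delta B\,u-\sigma v^*\Delta C\,y\big)+O(\epsilon^2).\tag{3.2}$$
*Up to $O(\epsilon^2)$, it is a restricted singular value of $(A+\Delta A,B+\Delta B,C+\Delta C)$.*

*Proof.* Let $z(\lambda)=[x;\ \lambda^2y/\sigma;\ \lambda u;\ \lambda^3v/\sigma]$. If $\lambda^4=\sigma^2$, then $z(\lambda)$ and $z(\bar\lambda)$ are right and left eigenvectors for $\lambda$, and $z(\bar\lambda)^*\mathcal Bz(\lambda)=4\lambda$. The expansion of a simple eigenvalue [9, Ch. VI] gives
$$\log\frac{\tilde\lambda}{\lambda}=\frac{z(\bar\lambda)^*(\mathcal E-\lambda\mathcal F)z(\lambda)}{4\lambda^2}+O(\epsilon^2).\tag{3.3}$$
When we sum over the four roots, only the powers of $\lambda$ divisible by four survive. Their sum is
$$\frac{x^*\mathcal E_{12}y+y^*\mathcal E_{21}x}{\sigma}+u^*\mathcal E_{33}u+v^*\mathcal E_{44}v-x^*\mathcal F_{13}u-u^*\mathcal F_{31}x-y^*\mathcal F_{24}v-v^*\mathcal F_{42}y.$$
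Multiplying the real part by $\sigma/2$ gives (3.2).

For the last claim, apply (3.2) to the pencil (3.1) of the perturbed triplet. This yields the same $\Delta A,\Delta B,\Delta C$, and the mean is now exactly a restricted singular value. ∎

For $B=I$ we have $x=u$ and $y=y_j/\gamma_j$, so (3.2) shows that the absolute condition number of $\sigma_j$ is $(1+\sigma_j^2)\|y_j\|$. In contrast, the block $\mathcal E_{22}$ can contribute $\epsilon\|y\|^2/(4\sigma)$ to (3.3). The individual eigenvalues of (1.3) therefore still square the condition number. It is the mean that removes this term.

## 4. The upper bound

We can cancel higher-order terms as well by using more eigenvalues. Let $H_r(\lambda)$ be the symmetric $r\times r$ pencil whose $(i,j)$ entry is $1$ if $i+j=r+1$, is $-\lambda$ if $i+j=r+2$, and is zero otherwise. For $k\ge3$ define
$$\mathcal L_k(\lambda)=\begin{bmatrix}-\lambda I&A&0\\A^*&0&-\lambda e_1^T\otimes C^*\\0&-\lambda e_1\otimes C&H_{k-2}(\lambda)\otimes I\end{bmatrix}.\tag{4.1}$$
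This pencil is Hermitian, contains no matrix products, and has order $p+q+(k-2)n$. The following lemma lets us treat it together with (1.3).

**Lemma 4.1.** *Consider (4.1) with $\nu=1$, or (1.3) with $k=4$ and $\nu=2$. After we move the second block row and column to the front, the pencil has the form*
$$\begin{bmatrix}0&Z^*P(\lambda)^T\\P(\lambda)Z&G(\lambda)\end{bmatrix},\qquad -Z^*P^TG^{-1}PZ=\lambda^{-\nu}(A^*A-\lambda^kC^*C).$$
*The matrices $P$ and $G$ do not depend on $A$ and $C$. Both $P$ and $G^{-1}$ are bounded on compact subsets of $\mathbb C\setminus\{0\}$, uniformly in the dimensions. The pencil has degree $k$.*

*Proof.* For (4.1), take $PZ=[A;\,-\lambda e_1\otimes C]$ and $G=\operatorname{diag}(-\lambda I,H_{k-2}\otimes I)$. We have $\det H_r=\pm1$ and $H_r(\lambda)[\lambda^{r-1};\dots;\lambda;1]=e_1$, so $e_1^TH_r^{-1}e_1=\lambda^{r-1}$.

For (1.3), take $PZ=[A;\,0;\,-\lambda C]$ and $G=\operatorname{diag}\big(\big[\begin{smallmatrix}0&-\lambda\\-\lambda&1\end{smallmatrix}\big]\otimes I,\ I\big)$. The leading block of $G^{-1}$ is $-\lambda^{-2}I$.

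The identity and the bounds follow in both cases. Since $\det G=\pm\lambda^{\nu p}$, we also get (2.1) with $a=1$, $b=\lambda^k$, and $w=\pm\lambda^{\nu(p-q)}$. ∎

**Theorem 4.2.** *Consider (4.1), or (1.3) with $k=4$. For every $\Lambda\ge1$ there is a constant $K$, depending only on $k$ and $\Lambda$, with the following property. Suppose that $Z$ has full column rank, that $\sigma=\sigma_1\in[1/\Lambda,\Lambda]$, and that $|\sigma_j-\sigma|\ge g$ for all $j\ne1$, where $0<g\le1$. If $\epsilon\kappa^2\le g/K$, then every $\epsilon$-perturbation has exactly $k$ eigenvalues with $|\lambda^k-\sigma^2|\le g/(10\Lambda^3)$, and their mean (1.4) satisfies*
$$|\tilde\sigma-\sigma|\le K\left(\epsilon\kappa_1+\epsilon\kappa_1^2\Big(\frac{\epsilon\kappa^2}{g}\Big)^{\ell-1}\right).\tag{4.2}$$

*Proof.* The symbol $\lesssim$ hides factors that depend only on $k$ and $\Lambda$. We assume that $\chi=\epsilon\kappa^2/g$ is positive and small in terms of these parameters. Put
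$$r=\frac g{10\Lambda^3},\qquad \Omega=\{\lambda:|\lambda^k-\sigma^2|\le r\}.$$
Since $r\le\sigma^2/2$, the set $\Omega$ has $k$ components, and $\lambda\mapsto\lambda^k$ maps each of them conformally onto a disc. The boundary $\Gamma$ of $\Omega$ is invariant under rotation by $2\pi/k$.

*Step 1: reduction to order $q$.* Partition $E=\mathcal E-\lambda\mathcal F$ as in Lemma 4.1. On $\Omega$ the matrix $G+E_{22}$ has a bounded inverse. Take its Schur complement, and multiply by $\lambda^\nu Y^*$ on the left and by $Y$ on the right. The result is
$$M(\lambda)=D_\alpha^2-\lambda^kD_\gamma^2+\Delta(\lambda)+R(\lambda),\qquad \Delta=\lambda^\nu Y^*E_{11}Y,$$
where, with $Q=ZY$,
$$R=\lambda^\nu\big[Q^*P^TG^{-1}PQ-(Q^*P^T+Y^*E_{12})(G+E_{22})^{-1}(PQ+E_{21}Y)\big].$$
The eigenvalues in $\Omega$ are the zeros of $\det M$.

From now on, subscripts on $\Delta$ and $R$ refer to the partition $q=1+(q-1)$. Since $\|Q\|=1$ and $\epsilon\kappa\le1$, we have on $\Omega$
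$$\|\Delta\|\lesssim\epsilon\kappa^2,\qquad \|\Delta_{12}\|,\|\Delta_{21}\|\lesssim\epsilon\kappa_1\kappa,\qquad |\Delta_{11}|\lesssim\epsilon\kappa_1^2,$$
$$\|R\|\lesssim\epsilon\kappa,\qquad |R_{11}|\lesssim\epsilon\kappa_1.$$

Write $D_\alpha^2-\lambda^kD_\gamma^2=\operatorname{diag}(f_0,D_2)$. Then $f_0=\gamma_1^2(\sigma^2-\lambda^k)$, so $|f_0|=\gamma_1^2r$ on $\Gamma$. For $j\ne1$,
$$|\alpha_j^2-\sigma^2\gamma_j^2|=\frac{|\sigma_j^2-\sigma^2|}{1+\sigma_j^2}\ge2r.$$
Indeed, the quotient is at least $g/(5\Lambda^3)$ if $\sigma_j\le2\Lambda$, and at least $3/5$ otherwise. Hence $\|D_2^{-1}\|\le1/r$ on $\Omega$.

*Step 2: reduction to a scalar.* Choose $z_0=c_0/\chi$, with $c_0>0$ depending only on $k$ and $\Lambda$, so that $z_0\|\Delta\|\le\gamma_1^2r/8$ on $\Omega$. For small $\chi$ we have $z_0\ge1$. For complex $z$ with $|z|\le z_0$, define
$$\phi_z=z\Delta_{11}-z^2\Delta_{12}(D_2+z\Delta_{22})^{-1}\Delta_{21}.$$
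The bounds above give
$$|\phi_z|\le\gamma_1^2r/4\qquad\text{and}\qquad|\phi_z|\lesssim|z|\,\epsilon\kappa_1^2.\tag{4.3}$$

The matrices $W=(D_2+\Delta_{22})^{-1}$ and $W'=(D_2+\Delta_{22}+R_{22})^{-1}$ have norm at most $2/r$. The Schur complement of the trailing block of $M$ is $f=f_0+\phi_1+\rho$, where
$$\rho=R_{11}-R_{12}W'(\Delta_{21}+R_{21})-\Delta_{12}W'R_{21}+\Delta_{12}W'R_{22}W\Delta_{21}.$$
Therefore
$$|\rho|\lesssim\epsilon\kappa_1(1+\chi+\chi^2)\lesssim\epsilon\kappa_1.\tag{4.4}$$
In particular, $|\rho|\le\gamma_1^2r/4$ for small $\chi$. By Rouché's theorem, $f$ has exactly one zero $\tilde\lambda_j$ in each component of $\Omega$.

*Step 3: a contour integral for the mean.* For functions $\psi$ with $|\psi|\le|f_0|/2$ on $\Gamma$, let
$$J(\psi)=-\frac1{2\pi i}\oint_\Gamma\log\Big(1+\frac\psi{f_0}\Big)\frac{d\lambda}\lambda.$$
Let $\lambda_j$ be the zeros of $f_0$. Apply the argument principle with a branch of $\log\lambda$ on each component of $\Omega$, and integrate by parts. This gives $\sum_j\log(\tilde\lambda_j/\lambda_j)=J(\phi_1+\rho)$, and so
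$$\log(\tilde\sigma/\sigma)=\tfrac12\operatorname{Re}J(\phi_1+\rho).\tag{4.5}$$
Since $\oint_\Gamma|d\lambda/\lambda|\le4\pi r/\sigma^2$, we also have
$$|J(\psi)-J(\psi')|\le4\alpha_1^{-2}\max_\Gamma|\psi-\psi'|.\tag{4.6}$$

*Step 4: cancellation.* The function $F(z)=J(\phi_z)$ is analytic for $|z|\le z_0$, and $|F(z)|\lesssim|z|\epsilon\kappa_1^2$ by (4.3) and (4.6).

The matrix $\Delta$ contains only the powers $\lambda^\nu$ and $\lambda^{\nu+1}$, while $f_0$ and $D_2$ are functions of $\lambda^k$. Hence the coefficient of $z^d$ in $\log(1+\phi_z/f_0)$ is a sum of terms $\lambda^jc_{dj}(\lambda^k)$ with $\nu d\le j\le(\nu+1)d$. By rotation invariance, such a term contributes nothing to $J$ unless $k$ divides $j$.

This does not happen for $1\le d<\ell$. For (4.1) we have $1\le j\le2\ell-2<k$, and for (1.3) we have $j\in\{2,3\}$ and $k=4$. Thus $F$ has a zero of order at least $\ell$ at the origin. The maximum principle for $F(z)/z^\ell$ gives
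$$|F(1)|\lesssim\epsilon\kappa_1^2z_0^{1-\ell}\lesssim\epsilon\kappa_1^2\chi^{\ell-1}.$$
By (4.4) and (4.6), $|J(\phi_1+\rho)-F(1)|\lesssim\epsilon\kappa_1$. Now (4.2) follows from (4.5). ∎

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, we have $|\tilde\sigma-\sigma|\le2K\epsilon\kappa_1$ whenever $\kappa\le(g/\epsilon)^{(\ell-1)/(2\ell-1)}$.*

In this range each such singular value is computed as accurately as its own condition number permits. The exponent is $1/3$ for Zwaan's pencil, and also for $\mathcal L_3$, whose order is $p+q+n$ instead of $2p+q+n$. It is $2/5$ for $\mathcal L_5$, and tends to $1/2$ as $k$ grows.

## 5. The lower bound

We now show that the exponent $\ell$ cannot be raised. The plan is to perturb the pencil of one pair so that it has exactly the spectrum of the pencil of another pair. We start with the scalar case $p=q=n=1$.

**Lemma 5.1.** *Let $\mathcal L$ be a block pencil of degree $k$, and let $t=b/a$. There are indices $i_0,j_0$ and a polynomial $\eta(\lambda,s,\theta)$ in $s$ and $\theta$, with coefficients in $\mathbb C(\lambda)$, such that for the scalars $A=s\sqrt\theta$ and $C=s$, with $s,\theta>0$,*
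$$(\mathcal L^{-1})_{j_0i_0}=\frac{\eta(\lambda,s,\theta)}{s^2\,(t(\lambda)-\theta)}.$$
*Furthermore, $\eta(\lambda,0,\theta)$ is nonzero and independent of $\theta$.*

*Proof.* At $A=C=0$ the scalar pencil is a direct sum of three pencils $\mathcal L^{(p)}$, $\mathcal L^{(q)}$, $\mathcal L^{(n)}$, one for each type.

First take $p=n=2$, $q=1$, and $A=C=e_1$. The resulting pencil is, up to a permutation, the direct sum of $\mathcal L^{(p)}$, $\mathcal L^{(n)}$, and the scalar pencil at $A=C=1$. Its determinant is $w(a-b)\ne0$. Thus $\mathcal L^{(p)}$ and $\mathcal L^{(n)}$ are invertible over $\mathbb C(\lambda)$.

Next take the scalars $A=C=s$, and work with formal power series in $s$ over $\mathbb C(\lambda)$. The entries that couple type $q$ to the other types are $O(s)$. A nontrivial product from type $q$ to itself has at least two factors. Eliminating the types $p$ and $n$ therefore leaves a Schur complement $\mathcal L^{(q)}+O(s^2)$.

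By (2.1), the determinant of this Schur complement vanishes to order exactly two in $s$. Nullity $j$ of $\mathcal L^{(q)}$ would force order at least $2j$, and nullity zero would give order zero. So the nullity is one. It follows that, for some $i_0,j_0$ of type $q$, the $(i_0,j_0)$ cofactor of $\mathcal L$ is nonzero at $A=C=0$.

For real scalars, replacing $A$ by $-A$ amounts to changing the signs of the rows and columns of type $p$. The same holds for $C$ and type $n$. The cofactor is unchanged by these operations, so it is a polynomial in $A^2=s^2\theta$ and $C^2=s^2$. Dividing it by $\det\mathcal L=-was^2(t-\theta)$ proves the lemma. ∎

The next lemma is the source of the exponent $\ell$. It uses an elementary argument of Cayley–Bacharach type; see Eisenbud, Green, and Harris [4]. Nonzero points on $k$ distinct lines through the origin can be joined in pairs, and so covered by $\lceil k/2\rceil$ lines that miss the origin.

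**Lemma 5.2.** *Let $t\in\mathbb C(\lambda)$ have degree $k\ge1$, and let $h\in\mathbb C(\lambda)[s]$ be nonzero at $s=0$. There are polynomials $\Psi_{de}(\theta,s)$, for $0\le e\le d\le\ell$, such that*
$$\sum_{0\le e\le d\le\ell}\Psi_{de}(t(\lambda),s)\,\lambda^eh(\lambda,s)^d=0,\tag{5.1}$$
*where $\Psi_{00}$ has real coefficients and $\Psi_{00}(\theta,0)\not\equiv0$.*

*Proof.* The extension $\mathbb C(\lambda)/\mathbb C(t)$ has degree $k$. Let $\lambda_1=\lambda,\lambda_2,\dots,\lambda_k$ be the distinct conjugates of $\lambda$ in a splitting field, and put $h_j=h(\lambda_j,s)$. For $i\ne j$, the affine function
$$l_{ij}(x_1,x_2)=h_ih_j-\frac{\lambda_jh_j-\lambda_ih_i}{\lambda_j-\lambda_i}\,x_1+\frac{h_j-h_i}{\lambda_j-\lambda_i}\,x_2$$
vanishes at $(h_i,\lambda_ih_i)$ and at $(h_j,\lambda_jh_j)$.

Form the product $l_{12}l_{34}\cdots$, with last factor $h_k-x_1$ if $k$ is odd. It has degree at most $\ell$ in $(x_1,x_2)$ and vanishes at all $k$ points $(h_j,\lambda_jh_j)$. Its constant term is $h_1\cdots h_k$, which is nonzero at $s=0$.

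Averaging over all orderings of the $\lambda_j$ preserves these properties. The coefficients are then invariant under the Galois group, so they lie in $\mathbb C(t)[s]$. Multiply by a common denominator in $\mathbb C[t]$. Then multiply by the polynomial obtained from the new constant term by conjugating its coefficients, which makes the constant term real. Substituting $(x_1,x_2)=(h,\lambda h)$ gives (5.1). ∎

From here on, $\kappa$ is a prescribed upper bound on the condition number. Let $\mathcal C(N,\kappa,g)$ be the set of pairs of $N\times N$ matrices with $\|Z\|=1$ and $\|Z^\dagger\|\le\kappa$ whose quotient singular values lie in $[1/2,2]$ and are pairwise at least $g$ apart.

**Theorem 5.3.** *Let $\mathcal L$ be a block pencil of degree $k\ge1$. For every sufficiently large $N$ there is a $c>0$, depending only on $\mathcal L$ and $N$, such that the following holds whenever*
$$\kappa\ge1/c,\qquad 0<g\le c,\qquad 0<\epsilon\kappa^2\le cg.\tag{5.2}$$
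*There are real diagonal pairs $(A,C)$ and $(A',C)$ in $\mathcal C(N,\kappa,g)$, and an $\epsilon$-perturbation of the pencil of $(A,C)$, with these two properties.*

1. *The perturbed pencil has the same determinant, as a polynomial in $\lambda$, as the unperturbed pencil of $(A',C)$.*
2. *The ordered singular values of the two pairs satisfy $\max_j|\sigma_j-\sigma_j'|\ge c\,g\,(\epsilon\kappa^2/g)^\ell$.*

*Proof.* Take $\eta$ from Lemma 5.1, and apply Lemma 5.2 to $h(\lambda,s)=\eta(\lambda,s,t(\lambda))$. Let $d_0$ bound the degrees in $\theta$ of $\eta$ and of all the $\Psi_{de}$. Fix $\theta_*\in(1,2)$ with $\Psi_{00}(\theta_*,0)\ne0$.

*Step 1: the pair.* Put $s=1/\kappa$, $\delta=8g$, and $\theta_i=\theta_*+\delta i$, and let
$$A=\operatorname{diag}\big(s\sqrt{\theta_1},\dots,s\sqrt{\theta_{N-1}},\tfrac35\big),\qquad C=\operatorname{diag}\big(s,\dots,s,\tfrac45\big).$$
For small $c$ we have $\delta N\le1$ and $s\le1/3$. The $\theta_i$ then lie in $(1,3)$, and the pair belongs to $\mathcal C(N,\kappa,g)$.

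Up to a permutation, $\mathcal L$ is a direct sum of scalar pencils. Hence $s^2\delta$ times the $(j_0,i_0)$ block of $\mathcal L^{-1}$ is a diagonal matrix $T$. By Lemma 5.1,
$$T_{ii}=\frac{\eta(\lambda,s,\theta_*+\delta i)}{\xi-i}\quad(i<N),\qquad\text{where }\ \xi=\frac{t(\lambda)-\theta_*}\delta.$$
If we add a pencil $-s^2\delta\,\Delta(\lambda)$ to block $(i_0,j_0)$ of $\mathcal L$, then the determinant is multiplied by $\det(I-T\Delta)$.

*Step 2: the perturbation.* We encode (5.1) by cycles in a directed graph, in the manner of Valiant [10]. Start with a vertex $o$. For each $(d,e)$ with $1\le d\le\ell$ and $0\le e\le d$, attach a directed cycle of length $d$ through $o$, with $d-1$ new vertices, and mark $e$ of its edges. For $d=1$ the cycle is a loop.

Assign disjoint sets $I_v\subset\{1,\dots,N-1\}$ to the vertices, with
$$|I_o|=(\ell+1)(d_0+1),\qquad |I_v|=d_0+1\quad(v\ne o).$$
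This is possible for large $N$. Let $\mathbf 1_v$ be the indicator vector of $I_v$, and let $\pi_v(x)=\prod_{i\in I_v}(x-i)$.

Let $0<\mu\le1$ be a parameter. Each edge receives a polynomial $\varphi$. If the edge does not end in $o$, then $\varphi=1$. The edge of cycle $(d,e)$ that ends in $o$ receives
$$\varphi(x)=\mu^{\ell-d}\,\Psi_{de}(\theta_*+\delta x,s)\prod_{v}\pi_v(x),$$
where the product is over the $d-1$ other vertices of that cycle. In both cases an edge that ends in $v$ satisfies
$$\deg\varphi+d_0<|I_v|.\tag{5.3}$$

For an edge $v'\to v$, let $f$ be the vector with $f_i=\varphi(i)/\pi_v'(i)$ for $i\in I_v$ and zeros elsewhere. The edge contributes $\mu\lambda f\mathbf 1_{v'}^T$ to $\Delta(\lambda)$ if it is marked, and $\mu f\mathbf 1_{v'}^T$ otherwise.

The two coefficients of $\Delta$ have norm at most $K_0\mu$, where $K_0$ depends only on $\mathcal L$ and $N$. We obtain an $\epsilon$-perturbation by choosing
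$$\mu=\frac{\epsilon}{K_0s^2\delta}=\frac{\epsilon\kappa^2}{8K_0g},$$
which is as small as we like when $c$ is small.

*Step 3: the determinant.* By (5.3), the polynomial $x\mapsto\varphi(x)\eta(\lambda,s,\theta_*+\delta x)$ equals its Lagrange interpolant on $I_v$. Evaluating at $x=\xi$ gives
$$\mathbf 1_v^TTf=\sum_{i\in I_v}\frac{\varphi(i)\,\eta(\lambda,s,\theta_*+\delta i)}{\pi_v'(i)(\xi-i)}=\frac{\varphi(\xi)\,h}{\pi_v(\xi)}.$$
The product of $Tf$ with any other indicator vector is zero.

Write $\Delta=FU^T$, where the columns of $U$ are the $\mathbf 1_v$. Then $\det(I-T\Delta)=\det(I-U^TTF)$, and $U^TTF$ is a weighted adjacency matrix of the graph. An edge that ends in $v$ has weight $\mu\varphi(\xi)h/\pi_v(\xi)$, times $\lambda$ if it is marked.

All cycles pass through $o$, so the determinant is one minus the sum of the cycle weights. Within a cycle the factors $\pi_v$ with $v\ne o$ cancel. By (5.1),
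$$\det(I-T\Delta)=1-\frac{\mu^\ell}{\pi_o(\xi)}\sum_{d=1}^{\ell}\sum_{e=0}^d\Psi_{de}(t,s)\lambda^eh^d=\frac{\tilde\pi(\xi)}{\pi_o(\xi)},\tag{5.4}$$
where
$$\tilde\pi(x)=\pi_o(x)+\mu^\ell\,\Psi_{00}(\theta_*+\delta x,s).$$

*Step 4: the second pair.* The polynomial $\tilde\pi$ is real and monic, and has the same degree as $\pi_o$. For small $c$, the modulus of $\Psi_{00}(\theta_*+\delta x,s)$ lies between two positive constants for $0\le x\le N$.

For small $\mu$, therefore, $\tilde\pi$ changes sign on $[i-\frac14,i+\frac14]$ for every $i\in I_o$. This gives a root $x_i$ in each of these intervals and accounts for all its roots. From
$$|\pi_o(x_i)|=\mu^\ell\,|\Psi_{00}(\theta_*+\delta x_i,s)|$$
we obtain $|x_i-i|\ge c_1\mu^\ell$, where $c_1>0$ depends only on $\mathcal L$ and $N$.

Define $A'$ by replacing $\theta_i$ with $\theta_i'=\theta_*+\delta x_i$ for $i\in I_o$. The new values keep their order, lie in $(1,3)$, and are at least $4g$ apart. Their square roots are then at least $g$ apart, so $(A',C)\in\mathcal C(N,\kappa,g)$.

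By (2.1), replacing $A$ with $A'$ multiplies $\det\mathcal L$ by
$$\prod_{i\in I_o}\frac{t-\theta_i'}{t-\theta_i}=\frac{\tilde\pi(\xi)}{\pi_o(\xi)}.$$
Comparison with (5.4) proves the first property. For $i\in I_o$ we have $|\sqrt{\theta_i'}-\sqrt{\theta_i}|\ge c_1\delta\mu^\ell/4$. This proves the second property, after decreasing $c$ if necessary. ∎

A *rule* is any function that maps the spectrum of the perturbed pencil, with multiplicities, to approximations of the ordered singular values. It may depend on $\mathcal L$, $N$, $\kappa$, $g$, and $\epsilon$. Its *worst-case error* is the supremum of $\max_j|\tilde\sigma_j-\sigma_j|$ over $\mathcal C(N,\kappa,g)$ and all $\epsilon$-perturbations.

**Corollary 5.4.** *Let $\mathcal L$ be a block pencil of degree $k$, let $N$ be sufficiently large, and assume (5.2) with a sufficiently small $c$. Then every rule has worst-case error at least a positive constant times (1.5). The constant depends only on $\mathcal L$ and $N$.*

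*For (1.3) and (4.1), this is attained up to a constant factor by sorting the eigenvalues by modulus and applying (1.4) to consecutive groups of $k$.*

*Proof.* The two pencils in Theorem 5.3 have the same order and determinant, and hence the same spectrum. A rule gives the same output for both, so for one of them it errs by at least half of $\max_j|\sigma_j-\sigma_j'|$. This gives the second term of (1.5).

For the first term, multiply the first $N-1$ diagonal entries of $A$ by $1+c_2\epsilon\kappa$. The pair stays in $\mathcal C(N,\kappa,g)$, the matrix $A$ changes by at most $2c_2\epsilon$, and a singular value changes by at least $c_2\epsilon\kappa$. For a small constant $c_2$ the new pencil is an $\epsilon$-perturbation of the old one, so the same argument applies.

For the last claim, apply Theorem 4.2 with $\Lambda=2$ to each singular value. The pencil has order $kN$, so this accounts for all its eigenvalues. Those that belong to $\sigma_j$ satisfy $\big||\lambda|^k-\sigma_j^2\big|\le g/80$. These intervals are disjoint, so sorting finds the correct groups. Finally, (4.2) is at most $K$ times (1.5), because $\kappa_j\le\kappa$. ∎

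Taking $g=\epsilon\kappa^2/c$ gives the following consequence for clustered singular values.

**Corollary 5.5.** *For every block pencil of any degree $k\ge1$ and every sufficiently large $N$, there is a $c>0$ such that, if $\kappa\ge1/c$ and $0<\epsilon\kappa^2\le c^2$, then every rule has worst-case error at least a positive constant times $\epsilon\kappa^2$ on $\mathcal C(N,\kappa,\epsilon\kappa^2/c)$. The constant depends only on the pencil and $N$.*

For $k\le2$ we have $\ell=1$, and the error $\epsilon\kappa^2$ remains even without clustering. Thus no rule repairs (1.1) or (1.2), and three is the least degree at which averaging helps. The lower bound for (1.3) also applies to (3.1), by taking $B=I$.

## 6. A numerical example

For Zwaan's pencil, two singular values suffice to see the effect. Let
$$A=s\operatorname{diag}(\sigma_1,\sigma_2),\qquad C=sI,\qquad \sigma_1\ge\sigma_2>0,$$
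and add $\epsilon\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$ to the $(2,2)$ block of (1.3). Put $\delta=\epsilon/s^2$. By Lemma 4.1, the perturbed eigenvalues are the roots of
$$(\sigma_1^2-\lambda^4)(\sigma_2^2-\lambda^4)-\delta^2\lambda^4.$$
This is the exact spectrum for the singular values $\sigma_1',\sigma_2'$ given by
$$\sigma_1'\pm\sigma_2'=\sqrt{(\sigma_1\pm\sigma_2)^2+\delta^2}.\tag{6.1}$$
The four eigenvalues in each group have equal moduli, so the spectrum shows no sign of the error. If $\sigma_1>\sigma_2$, then
$$\sigma_1'-\sigma_1=\frac{\sigma_1\delta^2}{2(\sigma_1^2-\sigma_2^2)}+O(\delta^4).$$
If $\sigma_1=\sigma_2$, then $\sigma_1'-\sigma_1\ge\delta/2$.

The test matrices in [12, Sec. 7] have $\|Z\|=\|Y\|=\kappa_Y^{1/2}$. With unit roundoff $\epsilon_M$, this corresponds to $\epsilon\approx\epsilon_M\kappa_Y^{1/2}$. For well-separated singular values of moderate size, Theorem 4.2 gives the error bound
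$$O(\epsilon_M\kappa_Y+\epsilon_M^2\kappa_Y^3).$$

We reproduce this scaling by taking $\sigma_1=2$, $\sigma_2=1$, and $s=(2\kappa_Y)^{-1/2}$, and appending the scalar pair $\kappa_Y^{1/2}(3/5,4/5)$. The table evaluates (6.1) for $\epsilon=\epsilon_M\kappa_Y^{1/2}$ and $\epsilon_M=10^{-16}$. It shows the effect of this particular perturbation, not the output of an eigensolver.

| $\kappa_Y$ | $10^7$ | $10^8$ | $10^9$ | $10^{10}$ |
|---|---|---|---|---|
| $\epsilon_M\kappa_Y$ | $10^{-9}$ | $10^{-8}$ | $10^{-7}$ | $10^{-6}$ |
| $\sigma_1'-\sigma_1$ | $1.3\cdot10^{-11}$ | $1.3\cdot10^{-8}$ | $1.3\cdot10^{-5}$ | $1.3\cdot10^{-2}$ |

The experiments in [12] stop at $\kappa_Y=10^7$, where the first term dominates. This is consistent with the agreement with LAPACK observed there. From about $\kappa_Y=10^8$ onward, backward stability of the eigensolver no longer guarantees such agreement.

## 7. Conclusion

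The geometric mean makes Zwaan's pencil backward stable to first order. For a fixed block pencil of degree $k$, and in the parameter range of Corollary 5.4, the best possible worst-case error is (1.5), and geometric means attain it for every $k\ge3$. This answers Zwaan's question about the structure of the spectrum: for his pencil, no other use of the eigenvalues gains more than a constant factor in that range.

The results have limitations. They concern worst-case normwise perturbations, and the rounding errors of a particular solver may be smaller. A rule sees only eigenvalues, so methods that return to $A$ and $C$ with computed eigenvectors are not covered.

The lower bound also does not exclude a scaling that depends on $\kappa$, as in the scaled augmented systems for least squares problems; see Björck [3]. If $\|Z\|=1$ and we multiply $A$ and $C$ by $\kappa$, then Theorem 4.2 gives errors $O(\epsilon_M\kappa)$ when $\epsilon_M\kappa\ll g$. However, the identity blocks then suffer perturbations of size $\epsilon_M\kappa$. By Theorem 3.1 these also affect the well-conditioned singular values, so the individual accuracy of Corollary 4.3 is lost.

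Two questions remain open. What is the sharp form of (4.2) as $\sigma$ tends to zero or infinity, where the pencils approach ones with Jordan blocks? And does the lower bound extend to pencils that do not satisfy (2.1), such as those in which every eigenvalue is repeated?
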